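# Optimal Nonparametric Online Regression for Every Spectrum of the Gradient Outer Product

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of online nonparametric regression on i.i.d. data in terms of the eigenvalues $\mu_1\ge\dots\ge\mu_d$ of the unknown gradient outer product matrix $G$. The rate is $\max_k\,(T^k\mu_1\cdots\mu_k)^{1/(k+2)}$. We attain it, up to a factor polynomial in $d$ and an additive term polylogarithmic in $T$, with an algorithm that learns its own Mahalanobis metric in time nearly linear in $T$ and polynomial in $d$. This improves the exponent in the bound of Kuzborskij and Cesa-Bianchi and removes its dependence on eigenvalue gaps, on $1/\mu_d$, and on sup-norms of derivatives. A matching lower bound holds for each suitably normalized $G$. The additive term is exponential in $d$. Exhaustive search makes it polynomial, but no polynomial-time learner can do so if learning with errors is exponentially hard.

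## 1 Introduction

In online regression, examples $(x_t,y_t)$ arrive one at a time, and the learner must commit to a prediction $\hat y_t$ after seeing $x_t\in\mathbb R^d$ and before seeing $y_t\in[0,1]$. We consider i.i.d. examples with regression function $f_0(x)=\mathbb E[Y\mid X=x]$, and study the regret

$$R_T=\sum_{t=1}^T\Big((\hat y_t-y_t)^2-(f_0(x_t)-y_t)^2\Big).$$

If $f_0$ is only known to be Lipschitz, the exponent of $T$ in the regret tends to one as $d$ grows. One expects to do better when $f_0$ varies little in most directions. This variation is recorded by the matrix $G=\mathbb E[\nabla f_0(X)\nabla f_0(X)^\top]$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$ and eigenvectors $u_1,\dots,u_d$.

Kuzborskij and Cesa-Bianchi [17, Theorem 2] estimate $G$ online and use the estimate as a metric. They prove that, with high probability, $R_T$ is at most of order

$$\left(1+\sqrt{\sum_{j=1}^d\frac{\big(\|\partial_{u_j}f_0\|_\infty+\|\nabla_Vf_0\|_\infty\big)^2}{\mu_j/\mu_1}}\right)T^{\frac{\rho}{\rho+1}}\tag{1}$$

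up to logarithmic factors. Here $\|\nabla_Vf_0\|_\infty$ is the largest derivative along the span of the eigenvectors whose eigenvalues are poorly separated. The effective rank $\rho$ is the least $r\ge1$ such that at most $r$ eigenvalues satisfy $\mu_j+2T^{-\alpha}\ge\mu_1T^{-2/(r+1)}$, where $T^{-\alpha}$ is an assumed bound on the error in estimating $G$. The hidden constants depend on $1/\mu_d$, on the separation threshold, and exponentially on $d$. The estimation error matters: if $\alpha<2/d$, then $\rho=d$ for all large $T$, however small $\mu_2,\dots,\mu_d$ are.

We show that the regret is governed by

$$\Phi_T(G)=\max_{0\le k\le d}\big(T^k\mu_1\cdots\mu_k\big)^{\frac1{k+2}}.\tag{2}$$

Under weaker assumptions than those of [17], our algorithm satisfies, with probability $1-\delta$ and for all $T$,

$$R_T\le CKd^2\,\Phi_T(G)+CK^{10}(2/h)^{3d+2}\ln^6(eT/\delta).\tag{3}$$

The constant $C$ is universal, and $K$ is the ratio between the upper and lower bounds on the density of the instances. The *resolution* $h>0$ is a scale at which the gradient of $f_0$ is well approximated by its local averages. It does not depend on $T$. The only input of the algorithm is $\delta$, and its running time is nearly linear in $T$.

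We always have $\Phi_T(G)\le\max\{1,\mu_1\}T^{\rho/(\rho+2)}$, so (3) has a smaller exponent than (1). The gain can be much larger, because (2) contains no estimation error and gives credit for every small eigenvalue. If $G$ has rank $k$, then $\Phi_T(G)=O(T^{k/(k+2)})$. If $\mu_1=1$, $\mu_2=T^{-1/3}$ and all other eigenvalues equal $1/T$, then $\Phi_T(G)=T^{5/12}$. In this example a two-dimensional model would give $T^{1/2}$, and (1) is at least $T^{2/3}$.

Neither term of (3) can be improved much. For every $G$ of norm at most $1/(12d)$, the first term is optimal up to a factor polynomial in $d$, even for learners that are told $G$. Unlimited computation reduces the second term to $CKd^2\ln^2(edT/\delta)$. For polynomial-time learners, the exponent of $1/h$ cannot be reduced to $o(d/\ln d)$ if learning with errors requires exponential time.

The proof of (3) makes no attempt to estimate eigenvectors. By the Poincaré inequality, any matrix that dominates $G$ in the positive semidefinite order is a valid metric, and the smaller it is the better. We start from a large multiple of the identity and shrink it repeatedly. Each step cuts the space into cells shaped by the current metric and regresses label differences on instance differences within cells. The resulting bias is a small fraction of the current metric *in every direction*, so the iteration contracts whatever the spectrum is. Only pairs of instances that share a cell are needed, and most cells may be empty. This allows cells much finer than those used for prediction, and keeps $h$ out of the leading term.

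## 2 Related works

The algorithm of [17] extends that of Hazan and Megiddo [11]. Minimax rates for adversarial labels were found in [22] and attained by chaining in [10]. Later algorithms adapt to local regularity and to Besov smoothness [18, 19], with the geometry of the instance space held fixed. For stochastic labels the exponent $d/(d+2)$ is classical, and [16] obtains it in a streaming setting with $d$ replaced by the intrinsic dimension of the instances. Accordingly, our bound for a given metric (Section 3) is a standard bias–variance calculation. The main contribution is learning a metric that is good enough for that bound.

The closest method to ours is the structure adaptive approach of Hristache, Juditsky, Polzehl and Spokoiny [14], developed further by Dalalyan, Juditsky and Spokoiny [9]. We take from it the idea of alternating between gradient estimation and reshaping the neighborhoods. Those papers assume that $f_0$ depends on exactly $k$ linear forms through a link with second-order smoothness, and their constants deteriorate as a relevant direction becomes weak. In that model, the subspace estimate of [9] is already accurate enough for the $k$-dimensional Lipschitz rate. Our result covers arbitrary spectra, has no constant that depends on small eigenvalues or gaps other than through $h$, and needs only one square-integrable derivative.

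Gradient outer products are estimated in [26], and in [2], which analyzes one round of metric updating. Parametric rates for the index space are obtained in [28] when the instance density is known. Recursive feature machines [21] also iterate gradient outer products, and recent analyses of such methods treat continuous-index [15] and multi-index models [29]. Model selection over a net of linear maps gives adaptive rates for composite functions at exponential cost [3], and our Theorem 3 is an instance of that idea. Bounding approximation error through $G$ and the Poincaré inequality is familiar from active subspaces [8]. Differencing nearby observations appears in [27], and the use of pairs in mostly empty cells in [24].

Our hardness proof adapts the modulus–dimension tradeoff of [5]. Lattice-based hardness of learning periodic ridge functions is shown in [25], and a lower bound with a similar logarithmic loss in the exponent is known for $k$-SUM [6].

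**Preliminaries and notation.** Let $\mathcal X$ be the Euclidean unit ball, $\nu$ the uniform probability measure on it, and $\|\cdot\|_\nu$ the norm of $L_2(\nu)$. We write $\partial_vf=v^\top\nabla f$ and $\|v\|_M^2=v^\top Mv$. The letters $C,c$ denote positive universal constants that may change between occurrences.

**Assumption 1.** *The examples are i.i.d. in $\mathcal X\times[0,1]$. The law $P$ of the instances satisfies $0<p_-\le dP/d\nu\le p_+<\infty$. The function $f_0$ has a square-integrable weak gradient.*

The assumptions of [17] imply this one: there $f_0$ is continuously differentiable, and the density is continuous and bounded below. Put $K=p_+/p_-$, so that $1/K\le p_-\le1\le p_+\le K$. It is convenient to work with

$$H=\int\nabla f_0\nabla f_0^\top d\nu\preceq G/p_-.$$

For any $A\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, define $\Phi_n(A)$ as in (2), the term $k=0$ being $1$. Define also

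$$\mathcal N_A(\varepsilon)=\prod_{j=1}^d\max\big\{1,\sqrt{\lambda_j}/\varepsilon\big\}.$$

We use three known facts.

- **(F1)** On a bounded convex domain of diameter $D$, every $g$ with square-integrable weak gradient satisfies $\min_{b\in\mathbb R}\int(g-b)^2\le(D/\pi)^2\int\|\nabla g\|^2$ [20, 4]. On the unit cube the constant is $1/\pi^2$.
- **(F2)** For the square loss on $[0,1]$, the exponentially weighted average of $N$ experts with learning rate $1/2$ has regret at most $2\ln N$ against each expert at all times [7, Section 3.3].
- **(F3)** The average of a symmetric kernel $\varphi$ over all pairs of $m\ge2$ i.i.d. variables $\xi_t$ has variance at most $\frac4m\mathbb E\big[\mathbb E[\varphi(\xi_1,\xi_2)\mid\xi_1]^2\big]+\frac4{m^2}\mathbb E[\varphi(\xi_1,\xi_2)^2]$ [13].

## 3 Online nonparametric learning with box partitions

This section reduces prediction to finding a short list of metrics of which one is good.

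Let $M\succeq0$ have eigenvalues $\lambda_j$, and use its eigenvectors as coordinate axes. Given $n$ examples, set $\varepsilon^2=\Phi_n(M)/n$ and divide $[-1,1]$ along axis $j$ into $\max\{1,\lfloor\sqrt{\lambda_j}/\varepsilon\rfloor\}$ equal intervals. The *histogram* $\hat f_M$ predicts the average label in each resulting box, and $1/2$ in empty boxes.

> **Algorithm 1** (Regression with a list of metrics)
>
> Predict $1/2$ in rounds 1 and 2. For $n=1,2,4,\dots$, run *phase $n$*:
> 1. From examples $1,\dots,n$, compute a finite list $\mathcal L_n$ of positive semidefinite matrices.
> 2. For each $M\in\mathcal L_n$, fit $\hat f_M$ on examples $n+1,\dots,2n$.
> 3. In rounds $2n+1,\dots,4n$, predict with the exponentially weighted average of these histograms.

**Theorem 1** (Regret with given metrics). *Under Assumption 1, condition on the first $n$ examples, and let $M\in\mathcal L_n$ satisfy $M\succeq H$. With probability at least $1-\delta$, the regret over every initial segment of phase $n$ is at most*

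$$40p_+d^2\,\Phi_n(M)+2\ln|\mathcal L_n|+33\ln(3/\delta).$$

The theorem and the next two lemmas are proved in Appendix A.

**Lemma 1** (Properties of the rate). *Let $A\succeq0$.*

*(a) $\mathcal N_A(\varepsilon)\le n\varepsilon^2$ if and only if $\Phi_n(A)\le n\varepsilon^2$.*

*(b) $\Phi_n$ is monotone for $\preceq$, and $\Phi_n(bA)\le b\,\Phi_n(A)$ for $b\ge1$. Moreover, $\Phi_n(A+\eta^2I)\le2\max\{\Phi_n(A),n\eta^2\}$.*

*(c) The sum of $\Phi_n(A)$ over the powers of two $n\le T$ is at most $5\Phi_T(A)+\log_2(2T)$.*

**Lemma 2** (Risk of a histogram). *If $M\succeq H$ is fixed, then with probability at least $1-2\delta/3$,*

$$n\int(\hat f_M-f_0)^2dP\le5p_+d^2\,\Phi_n(M)+4\ln(3/\delta).$$

## 4 Learning while shrinking the metric

An *$s$-grid* is a partition of $\mathbb R^d$ into cubes of side $s$, with a vertex at the origin and any orientation. A cube is *inner* if it lies in $\mathcal X$. Given a grid, let $\Pi g$ equal the $\nu$-average of $g$ on each inner cube and zero elsewhere. Then $\Pi$ is an orthogonal projection in $L_2(\nu)$.

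**Definition 1** (Resolution). *Let $\theta=1/(600K^2d)$. The resolution $h$ of $f_0$ is the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that, for every $s$-grid and every $v\in\mathbb R^d$,*

$$\|\partial_vf_0-\Pi\partial_vf_0\|_\nu^2\le\theta\,\|\partial_vf_0\|_\nu^2.$$

The next lemma shows that this definition imposes no further condition on $f_0$.

**Lemma 3.** *If $g$ is $\Lambda$-Lipschitz and $|g|\le\Lambda$ on $\mathcal X$, then $\|g-\Pi g\|_\nu^2\le2\Lambda^2d^{3/2}s$ for every $s$-grid with $s\le1$. Under Assumption 1, the resolution $h>0$ exists.*

*Proof.* On inner cubes, $|g-\Pi g|\le\Lambda s\sqrt d$. The rest of $\mathcal X$ lies in the shell $\|x\|\ge1-s\sqrt d$, which has measure at most $d^{3/2}s$. This gives the first claim. Lipschitz functions are dense in $L_2(\nu)$ and $I-\Pi$ is a contraction. Hence $\|g-\Pi g\|_\nu\to0$ as $s\to0$, uniformly over $s$-grids, for each $g\in L_2(\nu)$. The convergence is uniform on the unit sphere of the finite-dimensional space $\{\partial_vf_0:v\in\mathbb R^d\}$. ∎

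Each directional derivative is compared with its own norm, so small eigenvalues do not force $h$ to be small. For example, by Lemma 3 and equivalence of norms, all polynomials of a given degree have resolution bounded below in terms of the degree, $d$ and $K$, whatever their spectrum.

> **Algorithm 2** (One refinement)
>
> *Input:* $\eta>0$, a matrix $M\succeq\eta^2I$ with eigenvalues $\lambda_j$, a side $s$, and $m$ examples.
> 1. Take the $s$-grid aligned with the eigenvectors of $M$. Cut each cube into $N_j=\lceil\sqrt{\lambda_j}/\eta\rceil$ equal slices along axis $j$. This gives $N=\prod_jN_j$ *cells* per cube.
> 2. For each inner cube $Q$, let $\hat a_Q$ minimize $\sum\big(y_t-y_{t'}-a^\top(x_t-x_{t'})\big)^2$ over $a\in\mathbb R^d$. The sum runs over the pairs $t<t'$ whose instances lie in the same cell of $Q$. Set $\hat a_Q=0$ if the minimizer is not unique.
> 3. Return $\hat H=\sum_Q\nu(Q)\,\hat a_Q\hat a_Q^\top$.

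**Lemma 4** (Contraction). *Under Assumption 1, run Algorithm 2 with $s=h$, with $m\ge2$, and with a fixed $M$ such that $M\succeq H$ and $M\succeq\eta^2I$. Then*

$$H\preceq2\hat H+\tfrac1{12}M\preceq4H+\tfrac14M\tag{4}$$

*except with probability at most*

$$\frac{Cd^2K^9h^{-3d-2}}{\min\{1,\eta^2\}}\left(\frac1m+\frac N{m^2}\right).\tag{5}$$

*Proof.* Use the eigenvectors of $M$ as coordinates. Let $W=\operatorname{diag}(h/N_j)$ contain the side lengths of a cell. Since $\sqrt{\lambda_j}/\eta\le N_j\le2\sqrt{\lambda_j}/\eta$,

$$\tfrac14h^2\eta^2M^{-1}\preceq W^2\preceq h^2\eta^2M^{-1}.\tag{6}$$

Each inner cube has $\nu$-measure $q=h^d/\operatorname{vol}(\mathcal X)\ge h^d/6$, so there are at most $1/q$ of them. Let $\bar a=\Pi\nabla f_0$, with value $\bar a_Q$ on $Q$. By Definition 1 and $H\preceq M$,

$$\int\|\nabla f_0-\bar a\|^2_{M^{-1}}d\nu\le\theta\sum_j\frac{H_{jj}}{\lambda_j}\le d\theta.\tag{7}$$

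*The population regression.* Fix an inner cube $Q$ and two independent examples $(X,Y)$ and $(X',Y')$. Let $I_Q$ indicate that $X$ and $X'$ lie in the same cell of $Q$. Put $Z=W^{-1}(X-X')$, which belongs to $[-1,1]^d$ when $I_Q=1$. Define

$$\Sigma_Q=\frac N{q^2}\mathbb E[I_QZZ^\top],\qquad b_Q=\frac N{q^2}\mathbb E[I_QZ(Y-Y')],\qquad\beta_Q=\Sigma_Q^{-1}b_Q.$$

Under $\nu\otimes\nu$, the event $I_Q=1$ has probability $q^2/N$, and given this event $ZZ^\top$ has mean $I/6$. Hence $\Sigma_Q\succeq p_-^2I/6$.

Least-squares projection does not increase the second moment. Therefore, for any square-integrable variable $D$, the vector $\gamma=\Sigma_Q^{-1}\frac N{q^2}\mathbb E[I_QZD]$ satisfies

$$\frac{p_-^2}6\|\gamma\|^2\le\gamma^\top\Sigma_Q\gamma\le\frac N{q^2}\mathbb E[I_QD^2].\tag{8}$$

Taking $D=Y-Y'$ gives $\|\beta_Q\|\le\sqrt6K$.

*Bias.* Let $g(x)=f_0(x)-\bar a_Q^\top x$ and take $D=g(X)-g(X')$, for which $\gamma=\beta_Q-W\bar a_Q$. Rescale each cell $B\subseteq Q$ to the unit cube and apply (F1). This gives

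$$\mathbb E[I_QD^2]\le p_+^2\sum_{B\subseteq Q}\frac{2q}N\min_b\int_B(g-b)^2d\nu\le\frac{2p_+^2q}{\pi^2N}\int_Q\|W(\nabla f_0-\bar a_Q)\|^2d\nu.$$

Insert this in (8), sum over $Q$, and use (6) and (7):

$$\sum_Qq\,\|\beta_Q-W\bar a_Q\|^2\le\frac{12}{\pi^2}K^2h^2\eta^2d\theta.\tag{9}$$

*Fluctuation.* Define $\hat\Sigma_Q$ and $\hat b_Q$ by replacing the expectations with averages over all pairs of examples. Whenever $\hat\Sigma_Q$ is invertible, $W\hat a_Q=\hat\Sigma_Q^{-1}\hat b_Q$.

Each entry of $\hat\Sigma_Q$ or $\hat b_Q$ is $N/q^2$ times the average of a symmetric kernel bounded in absolute value by $I_Q$. We have $\mathbb E[\mathbb E[I_Q\mid X]^2]\le K^3q^3/N^2$ and $\mathbb E[I_Q]\le K^2q^2/N$. By (F3) and $q\le1$, each entry has variance at most

$$V=\frac{4K^3}{q^2}\left(\frac1m+\frac N{m^2}\right).$$

Let $\tau=\min\{1,h\eta\}/(840K^3)$. By Markov's inequality and a union bound,

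$$\|\hat\Sigma_Q-\Sigma_Q\|_F^2+\|\hat b_Q-b_Q\|^2\le\tau^2\quad\text{for all inner }Q,$$

except with probability $2d^2V/(q\tau^2)$. This probability is at most (5). On the good event, $\hat\Sigma_Q\succeq I/(12K^2)$ and

$$\|W\hat a_Q-\beta_Q\|=\big\|\hat\Sigma_Q^{-1}\big(\hat b_Q-b_Q-(\hat\Sigma_Q-\Sigma_Q)\beta_Q\big)\big\|\le12K^2\tau(1+\sqrt6K)\le\frac{h\eta}{20}.\tag{10}$$

*Combining the bounds.* Let $\hat a$ equal $\hat a_Q$ on each inner cube and zero elsewhere. By Pythagoras' theorem, followed by (6), (7), (9) and (10),

$$\int\|\hat a-\nabla f_0\|^2_{M^{-1}}d\nu\le d\theta+\frac4{h^2\eta^2}\sum_Qq\,\|W\hat a_Q-W\bar a_Q\|^2\le d\theta+\frac8{400}+\frac{96}{\pi^2}K^2d\theta<\frac1{24}.$$

By Cauchy–Schwarz, $\|v^\top\hat a-\partial_vf_0\|_\nu^2\le v^\top Mv/24$ for every $v$. Now $\|v^\top\hat a\|_\nu^2=v^\top\hat Hv$ and $\|\partial_vf_0\|_\nu^2=v^\top Hv$. It follows that $H\preceq2\hat H+M/12$ and $\hat H\preceq2H+M/12$. Together these give (4). ∎

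We now specify the list used in phase $n$. Set

$$L=1+3\log_2n,\qquad J=\lceil\log_2(4n/\delta)\rceil,\qquad m=\lfloor n/(JL)\rfloor,\qquad\eta_l^2=2^{-l}n^2.$$

The list always contains $M_0=n^2I$. If $m\ge2$, split the first $n$ examples into $J$ groups, each made of $L$ blocks of size $m$, and ignore any left over. For each group and each $s\in\{1,\frac12,\dots,\frac1n\}$, perform the *run*

$$M_{l+1}=2\hat H_l+\tfrac1{12}M_l+\eta_{l+1}^2I,\qquad l=0,\dots,L-1.\tag{11}$$

Here $\hat H_l$ is the output of Algorithm 2 on $\eta_l$, $M_l$, $s$ and block $l+1$ of the group. If an iterate has norm above $8n^2$, it is discarded and the run stops. All other iterates join $\mathcal L_n$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with these lists satisfies, with probability at least $1-\delta$ and simultaneously for all $T\ge1$,*

$$R_T\le CKd^2\max_{0\le k\le d}\big(T^k\mu_1\cdots\mu_k\big)^{\frac1{k+2}}+CK^{10}(2/h)^{3d+2}\ln^6(eT/\delta).$$

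*The first $T$ rounds take $T\cdot\operatorname{poly}(d,\ln(eT/\delta))$ elementary real operations and $d\times d$ eigendecompositions.*

To compare with (1), take $\varepsilon^2=\max\{1,\mu_1\}T^{-2/(\rho+2)}$. At most $\rho$ eigenvalues exceed $\varepsilon^2$, so $\mathcal N_G(\varepsilon)\le T^{\rho/(\rho+2)}\le T\varepsilon^2$. Lemma 1(a) then gives $\Phi_T(G)\le\max\{1,\mu_1\}T^{\rho/(\rho+2)}$, as claimed in the introduction.

*Proof.* Fix a phase $n$. For a large universal constant $C_1$, let

$$U_n=C_1d^26^dK^9h^{-3d-2}J^2L^3,\qquad\Psi=\max\{\Phi_n(H),U_n\}.$$

If $n\le\Psi$, the regret in the phase is at most $2n\le2\Psi$. So assume $n>\Psi$. Then $h\ge1/n$ and $m\ge n/(2JL)\ge2$. Also $H\preceq n^2I$, because $(n\|H\|)^{1/3}\le\Phi_n(H)<n$.

Let $l^*$ be the last index with $n\eta_{l^*}^2\ge\Psi$. Since $n\eta_0^2=n^3$ and $n\eta_L^2=1/2$, this index exists, is less than $L$, and satisfies $n\eta_{l^*}^2<2\Psi$.

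Consider a run with $s=h$. We claim that, with probability at least $1/2$,

$$H\preceq M_l\quad\text{and}\quad\eta_l^2I\preceq M_l\preceq6H+2\eta_l^2I\qquad\text{for all }l\le l^*.\tag{12}$$

These inequalities imply $\|M_l\|\le8n^2$, so the run does not stop while they hold. They hold for $l=0$. Suppose they hold for some $l<l^*$, and condition on the blocks used so far. If (4) holds at this step, then (11) gives $M_{l+1}\succeq H+\eta_{l+1}^2I$ and

$$M_{l+1}\preceq4H+\tfrac14(6H+2\eta_l^2I)+\eta_{l+1}^2I\preceq6H+2\eta_{l+1}^2I.$$

It remains to bound the probability that (4) fails. Since $\eta_l^2\ge\Psi/n$, Lemma 1(a) shows that the number of cells per cube satisfies

$$N\le\prod_j2\sqrt{6\lambda_j(H)/\eta_l^2+2}\le6^d\,\mathcal N_H(\eta_l)\le6^d\,\mathcal N_H\big(\sqrt{\Psi/n}\big)\le6^d\Psi.$$

Also $\min\{1,\eta_l^2\}\ge\Psi/n$. Hence (5) is at most

$$Cd^2K^9h^{-3d-2}\left(\frac{2JL}\Psi+\frac{4\cdot6^dJ^2L^2}n\right)\le\frac1{2L},$$

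where we used $n>\Psi\ge U_n$ and took $C_1$ large enough. Summing over the steps proves the claim.

The $J$ runs with $s=h$ are independent. So, except with probability $2^{-J}\le\delta/(4n)$, the list contains a matrix $M$ with $H\preceq M\preceq6(H+\eta_{l^*}^2I/3)$. By Lemma 1(b), $\Phi_n(M)\le12\Psi$.

Apply Theorem 1 with confidence parameter $\delta/(4n)$. Since $|\mathcal L_n|\le1+JL^2$, its two logarithmic terms are at most $CU_n$. In either case, therefore, the regret over every initial segment of phase $n$ is at most

$$Cp_+d^2\big(\Phi_n(H)+U_n\big),$$

except with probability $\delta/(2n)$. These probabilities sum to $\delta$ over $n=1,2,4,\dots$

Now add up the phases $n\le T$. Lemma 1(b) gives $p_+\Phi_n(H)\le K\Phi_n(G)$, and Lemma 1(c) bounds the sum of these terms. For the other terms, use $d^46^d\le C8^d$ and $J^2L^3\le C\ln^5(eT/\delta)$. This proves the regret bound.

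For the running time, store only the nonempty cells, in a search tree. Their integer coordinates are bounded by a polynomial in $n$. In a cell holding $r$ examples, the sums over pairs are computed in linear time from the identity

$$\sum_{t<t'}(z_t-z_{t'})(z_t-z_{t'})^\top=r\sum_tz_tz_t^\top-\Big(\sum_tz_t\Big)\Big(\sum_tz_t\Big)^\top,\qquad z_t=(x_t,y_t).$$

Thus phase $n$ handles each of $4n$ examples $O(JL^2)$ times, at cost $\operatorname{poly}(d,\ln(en))$ each time. ∎

If running time is ignored, the dependence on $h$ disappears.

**Theorem 3.** *Under Assumption 1, there are deterministic lists for which Algorithm 1 satisfies, with probability at least $1-\delta$ and for all $T$,*

$$R_T\le CKd^2\big(\Phi_T(G)+\ln^2(edT/\delta)\big).$$

*Proof.* Let $\mathcal L_n$ consist of the positive semidefinite matrices $A+I/(2n)$, where $A$ is symmetric with entries in $[-n^2,n^2]\cap\frac1{dn}\mathbb Z$. Then $\ln|\mathcal L_n|\le d^2\ln(3dn^3)$.

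If $n\le\Phi_n(H)$, phase $n$ costs at most $2\Phi_n(H)$. Otherwise $H\preceq n^2I$, and rounding the entries of $H$ gives $M\in\mathcal L_n$ with $H\preceq M\preceq H+I/n$. Lemma 1(b) yields $\Phi_n(M)\le2\Phi_n(H)$. Apply Theorem 1 with confidence parameter $\delta/(2n)$ and sum over phases as before. ∎

## 5 Lower bounds

In this section the instances are uniform, so that $K=1$, and the labels are binary. The proofs are in Appendix B.

The first result shows that $\Phi_T$ is the right rate for each individual matrix. Its hard functions have resolution bounded below in terms of $d$ alone, so for them the second term of (3) is polylogarithmic in $T$.

**Theorem 4.** *Let $0\preceq A\preceq I/(12d)$, and let $T$ satisfy $\Phi_T(A)>1$. For every learner there is a smooth $f_0:\mathcal X\to[0,1]$ with $G=A$ and $h\ge cd^{-7/2}$ such that $\mathbb E R_T\ge c\,\Phi_T(A)/d^3$.*

The second result is conditional on the hardness of learning with errors (LWE) [23]. For a dimension $n$, let $p$ be the least prime above $n^3$, and let $\chi$ be the law on $\mathbb Z$ with $\chi(j)\propto\exp(-\pi j^2/n^2)$. A secret $z\sim\chi^n$ is drawn once. An *LWE sample* is $(a,\,a^\top z+\zeta\bmod p)$, with $a$ uniform in $\mathbb Z_p^n$ and $\zeta\sim\chi$.

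**Assumption 2** (Exponential hardness of LWE). *There is $c_0>0$ such that no randomized algorithm running in time $2^{c_0n}$ distinguishes LWE samples from uniform elements of $\mathbb Z_p^{n+1}$ with advantage $1/4$ for all large $n$.*

Drawing the secret from the noise law is the usual normal form [1]. The best known algorithms for such parameters take time $2^{\Theta(n)}$ [12]. Below, a learner is a randomized Turing machine with access to the binary digits of the instances.

**Theorem 5.** *Suppose Assumption 2 holds. Let $\omega\ge1$ be a constant and let $1\le r=r(d)=o(d/\ln d)$. No learner running in time $(dT)^\omega$ can guarantee*

$$R_T\le2^{d^\omega}\big(T^{1-1/r}+h^{-r}\big)\ln^\omega(eT)\quad\text{with probability at least }1/2\tag{13}$$

*for all large $d$, all $T$, and all smooth 1-Lipschitz $f_0$ whose matrix $G$ has rank one.*

For these functions, Theorem 2 gives a bound of the form (13) with $r=3d+2$, and with $T^{1/3}$ in place of $T^{1-1/r}$.

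## 6 Conclusions and future work

The spectrum of the gradient outer product determines the optimal regret through formula (2), and a metric that achieves this regret can be learned in nearly linear time. Efficiency costs an additive term, whose dependence on the resolution is close to optimal under exponential LWE.

Two quantitative gaps remain: a factor $d^5$ between the leading terms of Theorems 2 and 4, and a factor $\ln d$ between the exponents in Theorems 2 and 5. Our proofs also use stochastic labels and a density bounded on both sides. We do not know whether a contraction like (4) holds for adversarial instances, or for instances concentrated near a manifold.

## A Proofs from Section 3

**Proof of Lemma 1.** (a) We have $\mathcal N_A(\varepsilon)=\max_k\sqrt{\lambda_1\cdots\lambda_k}/\varepsilon^k$. The $k$-th term is at most $n\varepsilon^2$ exactly when $n^k\lambda_1\cdots\lambda_k\le(n\varepsilon^2)^{k+2}$.

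(b) The first two claims follow from the definition and the monotonicity of eigenvalues. For the third, let $n\varepsilon^2=\max\{\Phi_n(A),n\eta^2\}$. Then $(\lambda_j+\eta^2)/(2\varepsilon^2)\le\max\{1,\lambda_j/\varepsilon^2\}$ for each $j$. Hence

$$\mathcal N_{A+\eta^2I}(\sqrt2\varepsilon)\le\mathcal N_A(\varepsilon)\le n\varepsilon^2\le n(\sqrt2\varepsilon)^2,$$

and (a) applies.

(c) Since $k/(k+2)\ge1/3$ for $k\ge1$, we have $\Phi_n(A)\le1+(n/T)^{1/3}\Phi_T(A)$ for $n\le T$. Sum the geometric series, using $1/(1-2^{-1/3})<5$. ∎

**Proof of Lemma 2.** Work in the eigenbasis of $M$. By Lemma 1(a), the number of boxes is $N\le\mathcal N_M(\varepsilon)\le\Phi_n(M)$. Their side lengths satisfy $w_j^2\lambda_j\le16\varepsilon^2$.

Let $\bar f$ be the $P$-average of $f_0$ on each box $B$, and let $v_B\in[-1,1]$ be the value of $\hat f_M-\bar f$ on $B$. Then

$$\int(\hat f_M-f_0)^2dP=\int(\bar f-f_0)^2dP+\sum_BP(B)v_B^2.$$

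Dividing coordinate $j$ by $w_j$ turns $B\cap\mathcal X$ into a convex set of diameter at most $\sqrt d$. By (F1) and $H_{jj}\le\lambda_j$,

$$\int(\bar f-f_0)^2dP\le p_+\sum_B\min_b\int_B(f_0-b)^2d\nu\le\frac{p_+d}{\pi^2}\sum_jw_j^2H_{jj}\le2p_+d^2\varepsilon^2.$$

For the second term, let $n_B$ count the instances in $B$. Then

$$n\sum_BP(B)v_B^2\le2S_1+S_2,\qquad S_1=\sum_Bn_Bv_B^2,\qquad S_2=\sum_B\big(nP(B)-2n_B\big)_+.$$

Condition on which box contains each instance. The variables $\xi_B=\sqrt{n_B}\,v_B$ are then independent, and $\mathbb Ee^{t\xi_B}\le e^{t^2/8}$ by Hoeffding's lemma. With $g$ an independent standard normal variable,

$$\mathbb Ee^{\xi_B^2}=\mathbb Ee^{\sqrt2g\xi_B}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

Thus $\mathbb Ee^{S_1}\le2^{N/2}$.

Next, $S_2$ is the maximum of $nP(E)-2n_E$ over the $2^N$ unions $E$ of boxes. For each of them,

$$\mathbb Ee^{nP(E)/2-n_E}\le\exp\big(nP(E)(\tfrac12-1+e^{-1})\big)\le1.$$

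Thus $\mathbb Ee^{S_2/2}\le2^N$.

Two applications of Markov's inequality give $2S_1+S_2\le3N\ln2+4\ln(3/\delta)$ with probability at least $1-2\delta/3$. The lemma follows, since $N\le n\varepsilon^2=\Phi_n(M)$ and $p_+\ge1$. ∎

**Proof of Theorem 1.** Condition on the first $2n$ examples, and put $\Delta=\hat f_M-f_0$. The regret of $\hat f_M$ in round $t$ is $D_t=\Delta(x_t)^2+2\Delta(x_t)(f_0(x_t)-y_t)$. By Hoeffding's lemma and $|\Delta|\le1$,

$$\mathbb E[e^{D_t}\mid x_t]\le e^{3\Delta(x_t)^2/2}\le1+4\Delta(x_t)^2.$$

Hence $\exp\sum_t\big(D_t-4\int\Delta^2dP\big)$ is a nonnegative supermartingale during the phase. By the maximal inequality, with probability at least $1-\delta/3$ all partial sums of the $D_t$ are at most $8n\int\Delta^2dP+\ln(3/\delta)$. Combine this with Lemma 2 and (F2). ∎

## B Proofs from Section 5

**Proof of Theorem 4.** We use Assouad's method. Choose coordinates in which $A=\operatorname{diag}(\mu_1,\dots,\mu_d)$. Let $k\ge1$ attain the maximum in $\Phi_T(A)$, and let $\varepsilon^2=\Phi_T(A)/T$. Then $\sqrt{\mu_1\cdots\mu_l}/\varepsilon^l\le T\varepsilon^2$ for all $l$, with equality at $l=k$. Comparing $l=k$ with $l=k-1$ shows that $\mu_k\ge\varepsilon^2$.

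*Cells.* For $j\le k$, put $w_j=\varepsilon/\sqrt{d\mu_j}\le1/\sqrt d$. Cut $\mathcal X$ into cells by the hyperplanes $x_j\in w_j\mathbb Z$, $j\le k$. The volumes $V_i$ of the unit balls satisfy $V_{i-1}/V_i\le\sqrt i$. So any $l$ coordinates of $X\sim\nu$ have joint density at most $d^{l/2}$. Each cell therefore has measure at most $d^{k/2}\prod_jw_j=1/(T\varepsilon^2)$.

The density $\varrho$ of one coordinate is unimodal, so $w_j\sum_{i\in\mathbb Z}\varrho(t+iw_j)\le1+w_j\max\varrho\le2$ for all $t$. Hence $X_j/w_j$ is within $1/(8d)$ of an integer with probability at most $1/(2d)$.

*Bumps.* Let $\phi:\mathbb R\to[0,1]$ be smooth, even and 1-periodic, with $|\phi'|\le10d$. Choose it to vanish near the integers and to equal $1$ at distance at least $1/(8d)$ from them. Put $\psi(x)=\prod_{j\le k}\phi(x_j/w_j)$. By the preceding paragraph,

$$\|\psi\|_\nu^2\ge\frac12,\qquad\|\partial_j\psi\|_\nu^2\le\frac{50d^2\mu_j}{\varepsilon^2}.$$

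Give each cell $B$ a sign $\sigma_B$, subject to $\sigma_{-B}=-\sigma_B$. Let $g_\sigma=a\sigma_B\psi$ on $B$, where $a^2=\theta\varepsilon^2/(200d^2)$ and $\theta=1/(600d)$. This function is smooth and odd. Since $\psi$ is even in each coordinate, $\int\nabla g_\sigma\nabla g_\sigma^\top d\nu$ is a diagonal matrix $\operatorname{diag}(\gamma_j)$. It does not depend on $\sigma$, and $\gamma_j\le\theta\mu_j/4$. Define

$$f^\circ(x)=\frac38+\frac12\sum_{j=1}^d\sqrt{(d+2)(\mu_j-\gamma_j)}\;x_j^2,\qquad f_\sigma=f^\circ+g_\sigma.$$

*The functions are admissible.* Since $\mu_1\le1/(12d)$ and $a\le1/8$, each $f_\sigma$ takes values in $[1/4,3/4]$. The gradient of $f^\circ$ is odd and that of $g_\sigma$ is even, so the cross terms in $G$ vanish. As $\int x_j^2d\nu=1/(d+2)$, we get $G=A$.

The function $\partial_vf^\circ$ is linear, and its sup-norm and Lipschitz constant are at most $\sqrt{(d+2)v^\top Av}$. For $s\le\theta/(24d^{5/2})$, Lemma 3 gives $\|(I-\Pi)\partial_vf^\circ\|_\nu^2\le\theta v^\top Av/4$. Also $\|\partial_vg_\sigma\|_\nu^2\le\theta v^\top Av/4$. By the triangle inequality the condition of Definition 1 holds for all such $s$. Thus $h\ge cd^{-7/2}$.

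*Regret.* Flipping the signs of one pair $\{B,-B\}$ changes the law of $T$ examples by a Kullback–Leibler divergence of at most

$$T\cdot\frac2{T\varepsilon^2}\cdot\frac{(2a)^2}{3/16}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$.

Fix $t$ and condition on $x_t=x\in B$. The two values of $f_\sigma(x)$ differ by $2a\psi(x)$, so the two squared errors of any prediction sum to at least $2a^2\psi(x)^2$. The two laws of the past share mass at least $1/2$. So the two expected squared errors sum to at least $a^2\psi(x)^2$.

Finally, $\mathbb ER_T=\sum_t\mathbb E(\hat y_t-f_\sigma(x_t))^2$. Its average over uniformly random signs is therefore at least $Ta^2\|\psi\|_\nu^2/2\ge c\,\Phi_T(A)/d^3$. ∎

**Proof of Theorem 5.** We turn a learner satisfying (13) into a distinguisher for LWE in dimension $n$. Let $d=\lfloor n^{1/(\omega+2)}\rfloor$. Split the $n$ coordinates into $d$ blocks of size at most $m=\lceil n/d\rceil$, and set $\gamma=1/(2\pi d^2p^m)$. Note that $\ln(1/\gamma)=O(n\ln d/d)$.

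Let $\Gamma$ be the $n\times d$ matrix whose row for the $i$-th coordinate of block $j$ has $p^{i-1}$ in column $j$ and zeros elsewhere. Looking at the lowest nonzero digit modulo $p$ shows that

$$\Gamma^\top k\ne0\quad\text{for all }k\in\mathbb Z^n\text{ with }0<\|k\|_\infty<p.\tag{14}$$

The second moment of $\chi$ is at most $n^2$. So, with probability $1-o(1)$, the secret satisfies $0<\|z\|_1\le n^{5/2}$. Fix such a $z$.

*Reducing the dimension.* Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $D=(p-1)/2$. The Fejér kernel $F(t)=\sum_{|j|<D}(1-|j|/D)\mathrm e(jt)$ takes values in $[0,D]$. Given a sample $(a,b)$, draw $\xi\in[0,1)^d$ from the density

$$F_a(\xi)=\prod_{i=1}^nF\big((\Gamma\xi)_i-a_i/p\big)=\sum_{\|k\|_\infty<D}c_k\,\mathrm e\big(k^\top\Gamma\xi-k^\top a/p\big),\qquad c_k=\prod_i\Big(1-\frac{|k_i|}D\Big).$$

By (14), $F_a$ integrates to one. Averaging over uniform $a$ leaves only the term $k=0$, so $\xi$ is uniform.

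For an LWE sample, averaging $\mathrm e(b/p)F_a(\xi)$ over $a$ and $\zeta$ leaves only the term $k=z$. Hence

$$\mathbb E[\cos(2\pi b/p)\mid\xi]=\lambda\cos(2\pi z^\top\Gamma\xi),\qquad\lambda=c_z\,\mathbb E\cos(2\pi\zeta/p).$$

For large $n$ we have $1\ge\lambda\ge(1-\|z\|_1/D)(1-2\pi^2n^2/p^2)\ge1/2$.

*Moving to the ball.* Draw $U$ uniformly from the ball of radius $1+d^{-3/2}$, and set $X=(\lfloor d^2U\rfloor+\xi)/d^2$. Discard the sample if $X\notin\mathcal X$. Every cube of side $d^{-2}$ that meets $\mathcal X$ lies in the larger ball. So a retained $X$ has law $\nu$, and a sample is retained with probability at least $1/e$.

Draw a binary label $Y$ with mean $\frac12+\gamma\cos(2\pi b/p)$. For uniform samples, $Y$ is a fair coin independent of $X$. For LWE samples, the regression function is exactly

$$f_0(x)=\tfrac12+\gamma\lambda\cos(w^\top x),\qquad w=2\pi d^2\,\Gamma^\top z,\qquad0<\|w\|\le1/\gamma.$$

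This function is 1-Lipschitz, and its matrix $G$ has rank one.

The inner cubes of the axis-parallel $d^{-2}$-grid have total measure at least $1/2$ when $d\ge4$. On each of them, $\cos^2(w^\top x)$ and $\sin^2(w^\top x)$ have average $1/2$. So both have $\nu$-mean at least $1/4$. Every $\partial_vf_0$ is a multiple of $\sin(w^\top x)$. Lemma 3 then gives $h\ge c\gamma^2d^{-5/2}$, whence $\ln(1/h)=O(n\ln d/d)$.

*The test.* Run the learner, within its time bound, on $T=\lceil2^{c_1n}\rceil$ such examples, where $c_1>0$ is a small constant. Answer "LWE" if

$$S=\sum_{t=1}^T\Big((y_t-\tfrac12)^2-(y_t-\hat y_t)^2\Big)\ge\frac{\gamma^2T}{64}.$$

Note that $\gamma^2T\to\infty$.

For uniform samples, put $\Delta_t=\hat y_t-\frac12$. The exponential of the $t$-th summand has conditional mean $e^{-\Delta_t^2}\cosh\Delta_t\le1$. So $\mathbb Ee^S\le1$, and the test answers "LWE" with probability $o(1)$.

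For LWE samples, $S+R_T$ is a sum of $T$ i.i.d. terms. Each has absolute value at most $2\gamma$ and mean $\|f_0-\frac12\|_\nu^2\ge\gamma^2/16$. By Chebyshev's inequality, $S+R_T\ge\gamma^2T/32$ with probability $1-o(1)$. Since $r=o(d/\ln d)$,

$$\ln\big(2^{d^\omega}\gamma^{-2}\ln^\omega(eT)\big)=O(n\ln d/d)=o(n/r),\qquad r\ln(1/h)=o(n).$$

Hence the right side of (13) is $o(\gamma^2T)$, and the test answers "LWE" with probability at least $1/2-o(1)$.

*Running time.* The density $F_a$ is a product of $d$ univariate densities, each at most $p^m=2^{o(n)}$. Rejection sampling therefore produces $\xi$ in expected time $2^{o(n)}$. Generate the digits of all continuous variables on demand. Each comparison in the sampling procedure is then settled after $\operatorname{poly}(n)$ digits, except with probability $2^{-n}$.

With probability $1-o(1)$, the whole test takes time $T^{O(\omega)}2^{o(n)}$. For small $c_1$ this is below $2^{c_0n}$, contradicting Assumption 2. ∎
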